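# Interpolation and Shock Persistence: Sharp Bounds for the Linear Rule and a Minimax Lower Bound for All Finite-Window Rules

Claude

*Autonomous unpublished manuscript*

Dezhbakhsh and Levy (2026) conclude from five time series models that linear interpolation between benchmarks $s$ periods apart lowers volatility and raises Cochrane's variance ratio. This paper determines how far that conclusion extends. The volatility part holds for every difference-stationary series. The persistence part fails for every time-invariant rule that uses only $2m+1$ neighboring benchmarks, even a nonlinear or randomized one: on some Gaussian ARMA series, the rule lowers the $s$-period variance ratio by at least a constant times $s/m$. An explicit linear rule shows that this rate is optimal. Linear interpolation itself lowers the $k$-period variance ratio by at most $(s^2-1)/(3k)$, and the constant cannot be improved. For a random walk with ARMA(1,1) errors, it raises the $s$-period ratio at all parameter values if and only if $s\ge4$.

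> "The construction of most comprehensive economic time series involves the estimation of some components for some dates by interpolation between values ("benchmarks") for earlier and later dates."
>
> **Milton Friedman (1962, p. 1)**

## 1. Introduction

Measured U.S. output is more volatile and less shock persistent before World War I than after World War II. Because the early figures rest on interpolation, the contrast has been suspected of being spurious (Stock and Watson 1986, Romer 1989). Dezhbakhsh and Levy (2026), henceforth DL, answer that linear interpolation works in the opposite direction, so that the true contrast should be larger than the measured one.

This argument needs the sign of the bias to be known when the data-generating process (DGP) is not. DL examine five low-order DGPs, set the horizon $k$ of the variance ratio equal to the benchmark spacing $s$, and treat the two ARMA(1,1) cases partly by numerical evaluation. They suggest extending the analysis to other interpolation methods. Can the conclusion be freed from these restrictions? If linear interpolation does not allow this, does some better rule?

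We obtain four results.

First, DL's persistence conclusion needs a qualification within their own models. For a random walk with ARMA(1,1) errors, it holds at all parameter values when $s\ge4$, but not when $s$ is 2 or 3 (Theorem 1).

Second, we find exactly which pairs of true and interpolated $s$-period variance ratios can occur among difference-stationary series (Theorem 2). Decennial interpolation can lower the ratio by about 30 percent, and no more.

Third, one inequality holds for all such series and all horizons: linear interpolation lowers the $k$-period ratio by at most $(s^2-1)/(3k)$. It extends to periodic calendars with unequal gaps, and its constant is sharp for each calendar (Theorem 3).

Fourth, no change of rule restores the conclusion. Among all time-invariant rules that use $2m+1$ neighboring benchmarks and no other data, the smallest worst-case fall in the $s$-period ratio is of exact order $s/m$ (Theorem 4). This is the main result.

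Section 2 reviews earlier work and section 3 sets out the framework. Sections 4 and 5 treat shock persistence under linear interpolation and under general rules. Section 6 treats volatility, section 7 returns to the prewar data, and section 8 concludes. The longer proofs are in the appendices.

## 2. Interpolation and Persistence in Earlier Work

The closest work is DL, together with Dezhbakhsh and Levy (1994), who show that interpolation makes second moments periodic. Jaeger (1990) reports that interpolation can reduce persistence. His scheme adds a padding term taken from the assumed DGP, and Dezhbakhsh and Levy (2022) verify his finding analytically. Franses (2022) studies the effect on autocorrelations. Hassler (2013) derives the effects of aggregation and skip sampling on a related persistence measure. Nason et al. (2016) observe that interpolation moves spectral power toward low frequencies. To our knowledge, none of these studies gives sharp bounds over all DGPs or a lower bound over all rules.

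Several of our tools are classical. Aliasing and band-limited interpolation go back to Shannon (1949), and Hansen and Sargent (1983) study aliasing as an identification problem. The frequency-domain description of interpolation is standard in signal processing (Schafer and Rabiner 1973). We also use the discrete Wirtinger inequality (Fan, Taussky and Todd 1955), Le Cam's two-point method (Tsybakov 2009), and Jackson's kernel (DeVore and Lorentz 1993).

## 3. Framework for Analyzing Interpolation

A DGP is a series $Y_T$ whose growth $U_T=\Delta Y_T$ is covariance stationary, with variance $\gamma_0>0$ and spectral measure $\mu$ on $[-\pi,\pi]$. All five of DL's models qualify. Write

$$f_k(\omega)=\Big|\sum_{d=0}^{k-1}e^{id\omega}\Big|^2=\frac{\sin^2(k\omega/2)}{\sin^2(\omega/2)},\qquad \sigma^2_{k,y}=\operatorname{var}(Y_T-Y_{T-k})=\int f_k\,d\mu .$$

A *pure cycle* of frequency $\omega$ is $A\cos\omega T+B\sin\omega T$, with $A,B$ independent standard normals.

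An interpolated series $X$ agrees with $Y$ at the benchmark dates. Following DL, $\sigma^2_{k,x}$ denotes $\operatorname{var}(X_T-X_{T-k})$ averaged over one cycle of the benchmark calendar. We assume $\sigma^2_{1,x}>0$. Volatility is $\sigma_1^2$, and persistence is Cochrane's (1988) ratio $V(k)=\sigma_k^2/(k\sigma_1^2)$. We write $V$ for $V(s)$.

Except in section 4.3, the benchmarks are $Y_{st}$ for integer $t$, with $s\ge2$. Benchmark growth $S_t=Y_{st}-Y_{s(t-1)}$ is assumed to have positive variance. Let $r$ be its first autocorrelation and $\nu$ its spectral measure on $[-\pi,\pi]$, normalized to mass one. Put

$$C=\frac{s^2-1}{3},\qquad W_*=f_s(\pi/s)=\frac1{\sin^2(\pi/2s)}\in\Big[\frac{4s^2}{\pi^2},\,s^2\Big].$$

Under linear interpolation, $X_{st+l}-X_{s(t-1)+l}=\frac lsS_{t+1}+\frac{s-l}sS_t$. Averaging its variance over $l$ gives

$$\sigma^2_{1,x}=\frac{\operatorname{var}S}{s^2},\qquad V_x=s-\frac{C(1-r)}{s}\ \ge\ \frac{s^2+2}{3s}. \tag{1}$$

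For a benchmark frequency $\lambda\in[-\pi,\pi]$, let $u=\sin^2(\lambda/2)$ and $G(u)=\sin^2(\lambda/2s)/u$, with $G(0)=s^{-2}$.

**Lemma 1.** *$G$ is increasing and convex on $[0,1]$, with $s^2G(u)\ge1+u/4$ and $G(1)=1/W_*$. For every DGP,*

$$\frac1{sV_y}=\frac{\sigma^2_{1,y}}{\operatorname{var}S}\ \ge\ \int G(u)\,d\nu. \tag{2}$$

**Proof:** The identity $\cos(\lambda/s)={}_2F_1(1/s,-1/s;1/2;u)$ gives

$$s^2G(u)=\sum_{n\ge0}\frac{2\,(4u)^n}{(2n+2)!}\prod_{j=1}^n\Big(j^2-\frac1{s^2}\Big).$$

The coefficients are positive, and the first two are $1$ and $(1-s^{-2})/3\ge1/4$. The measure $\operatorname{var}(S)\,\nu$ is the image of $f_s\,d\mu$ under the map $\omega\mapsto\lambda\equiv s\omega \pmod{2\pi}$. Since $|\omega|\ge|\lambda|/s$, we have $G(u)f_s(\omega)\le1$. Integrating against $\mu$ gives (2). **QED**

## 4. Effect of Linear Interpolation on Shock Persistence

### 4.1. Nonstationary Series with ARMA(1,1) Errors

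Let $U_T=\alpha U_{T-1}+\varepsilon_T+\theta\varepsilon_{T-1}$, up to a drift, with $|\alpha|,|\theta|<1$. DL tabulate this case for $s=4$ and $s=10$, and state in their section 8 that $V_x>V_y$ for all parameters and segment lengths.

**Theorem 1.** *If $s\ge4$, then $V_x>V_y$ for all $(\alpha,\theta)$. If $s=2$ or $s=3$, then $V_x<V_y$ on a nonempty open set of parameters.*

The first statement is proved in Appendix A-I. The second follows by continuity from Table 1, which can be checked from DL's equations (21) and (22).

**Table 1. Cases in Which Interpolation Lowers the Variance Ratio**

| $s$ | $\alpha$ | $\theta$ | $V_y$ | $V_x$ |
|---|---|---|---|---|
| 2 | 0.90 | 0.90 | 1.9499 | 1.9396 |
| 3 | 0.99 | 0.90 | 2.9833 | 2.9828 |

### 4.2. Arbitrary Difference-Stationary Series

The reversals in Table 1 are small, but other DGPs produce large ones. By (1), $V_x$ and $r$ determine each other, so it suffices to describe the possible pairs $(r,V_y)$.

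**Theorem 2.** *Let $\lambda=\arccos r$ and*

$$\Phi_s(r)=\frac{\sin^2(\lambda/2)}{s\sin^2(\lambda/2s)},\qquad \Phi_s(1)=s.$$

*A pair $(r,V_y)$ with $r\in[-1,1]$ arises from some DGP if and only if $0<V_y\le\Phi_s(r)$.*

**Proof:** We have $\int u\,d\nu=(1-r)/2$. By Lemma 1 and Jensen's inequality, $1/(sV_y)\ge G((1-r)/2)=1/(s\Phi_s(r))$.

Conversely, let $\mu$ put total mass $p\in(0,1]$ on $\pm\lambda/s$ and $1-p$ on $\pm2\pi/s$. Since $f_s(2\pi/s)=0$, the second component does not affect $S$. Hence $r=\cos\lambda$ and $V_y=p\,\Phi_s(r)$. **QED**

Two sharp substitutes for $V_x>V_y$ follow.

*A proportional bound.* The best constant in $V_x\ge c_sV_y$ is

$$c_s=\inf_{0<\lambda\le\pi}\frac{[2s^2+1+(s^2-1)\cos\lambda]\,\sin^2(\lambda/2s)}{3\sin^2(\lambda/2)} .$$

For $s=2$, the boundary of the attainable region is $(V_y,V_x)=(1+z,1+z^2)$ with $z=\cos(\lambda/2)$, so $c_2=2\sqrt2-2\approx0.83$. Numerically, $c_4\approx0.73$ and $c_{10}\approx0.70$. For example, decennial interpolation of a 25-year cycle turns $V_y=5.76$ into $V_x=4.03$.

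*A threshold.* By (1), $V_x\ge V_y$ whenever $V_y\le(s^2+2)/(3s)$. No larger threshold works. For $s=2$, let $z\downarrow0$. For $s\ge3$, take $r=-1$. Then $V_x$ equals the threshold, while $\Phi_s(-1)=W_*/s$ exceeds it, because $W_*>4s^2/\pi^2+1/3>(s^2+2)/3$.

### 4.3. Arbitrary Horizons and Benchmark Calendars

Historical benchmarks are often unevenly spaced, and the horizon $k$ need not match any of the gaps. Let the gaps be $s_1,\dots,s_n$, not all equal to one, repeated with period $P=\sum s_j$. Define

$$C=\frac1{3P}\sum_{j=1}^n(s_j^3-s_j),$$

which agrees with the earlier definition when the gaps are equal.

**Theorem 3.** *Consider linear interpolation on any such calendar.*

*(a) For every DGP and every $k\ge1$,*

$$V_x(k)\ \ge\ V_y(k)-\frac Ck .$$

*(b) For every $k\ge2$, some DGP with AR(2) growth has $V_x(k)<V_y(k)$.*

*(c) As $k\to\infty$, $\;k\sup\,[V_y(k)-V_x(k)]\to C$. The supremum may be taken over all DGPs or only over those with AR(2) growth.*

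The proof is in Appendix A-II. By (b), DL's conclusion is not universal at any nontrivial horizon or on any such calendar. By (a), the possible shortfall vanishes at long horizons, uniformly over DGPs.

## 5. Effect of General Interpolation Rules on Shock Persistence

### 5.1. Slow Cycles

For zero-mean series whose joint second moments have period $s$, define $\langle A,B\rangle=s^{-1}\sum_{T=1}^s\mathbb E A_TB_T$, with norm $\|\cdot\|$. The lag operator $L$ preserves this inner product. Hence $F=\sum_{|d|<s}(s-|d|)L^d$ is self-adjoint. Its frequency response is $f_s$, and $\langle F\Delta X,\Delta X\rangle=\|X-L^sX\|^2$.

Suppose that $X$ and $Y$ have joint second moments of period $s$ and agree at the benchmarks. Subtract their means, which changes no variance, and put $Z=X-Y$. For a sequence with $z_0=z_s=0$, the discrete Wirtinger inequality states that $\sum_{l=1}^s(z_l-z_{l-1})^2\ge4\sin^2(\pi/2s)\sum_l z_l^2$. Since $Z$ vanishes at the benchmarks,

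$$\langle F\Delta Z,\Delta Z\rangle\le4\|Z\|^2\le W_*\|\Delta Z\|^2. \tag{3}$$

Expanding $\Delta X=U+\Delta Z$ now gives, for any number $W$,

$$\sigma^2_{s,x}-W\sigma^2_{1,x}\ \le\ \|(F-W)U\|\,\big(\|U\|+2\|\Delta Z\|\big)-(W-W_*)\|\Delta Z\|^2. \tag{4}$$

**Proposition 1.** *If $Y$ is a pure cycle with period longer than $2s$, then every such $X$ has $V_x<V_y$, unless $X-Y$ is nonrandom.*

**Proof:** The frequency satisfies $0<\omega<\pi/s$, and $f_s$ decreases on $[0,\pi/s]$. So $W=f_s(\omega)=sV_y$ exceeds $W_*$. Also $(F-W)U=0$, and (4) applies. **QED**

Thus a slow cycle is the most persistent series passing through its own benchmarks, and any interpolation error lowers its persistence.

### 5.2. The Minimax Loss of Persistence

Proposition 1 does not settle the question, because a nonlinear rule can reconstruct a pure cycle exactly from a few benchmarks. We need DGPs that are close enough to pure cycles for (4) to apply, yet noisy enough that no rule can reconstruct them.

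For $m\ge1$, an *$m$-rule* sets $X_{st}=Y_{st}$ and

$$X_{st+l}=g_l\big(Y_{s(t-m)},\dots,Y_{s(t+m)},\xi_t\big),\qquad 0<l<s .$$

Here the $g_l$ are measurable functions, and $\xi_t$ is a strictly stationary randomization sequence independent of $Y$. We require only that $X$ have finite variance whenever $Y$ is a stationary Gaussian ARMA series. The class includes linear and local polynomial interpolation, rules that add simulated noise, and rules that fit a model within the window.

**Theorem 4.** *There are absolute constants $c,K>0$ such that the following hold for all $s\ge2$ and $m\ge1$.*

*(a) There are two stationary Gaussian ARMA series, of order at most $(8,7)$ and depending only on $s$ and $m$, such that every $m$-rule satisfies*

$$V_x\le V_y-c\,\frac sm$$

*on at least one of them.*

*(b) There is a linear, nonrandomized $m$-rule such that, for every DGP,*

$$V_x\ge V_y-K\,\frac sm\qquad\text{and}\qquad\sigma^2_{1,x}\le\sigma^2_{1,y}.$$

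The proofs are in Appendix B. The two series in (a) are noisy cycles with slightly different periods, both just above $2s$. The benchmarks fix the values between them only once the period is known, and a window of $2m+1$ benchmarks cannot reliably tell the two periods apart. The rule in (b) corrects linear interpolation with a weighted sum of second differences of the benchmarks.

## 6. Effect of Linear Interpolation on Volatility and the Long Variance

DL find that the short and the long variance both fall. For equally spaced benchmarks, the general statement is as follows.

**Proposition 2.** *(a) Given $r$, the ratio $\sigma^2_{1,y}/\sigma^2_{1,x}$ ranges exactly over $[s/\Phi_s(r),\infty)$. The lower endpoint exceeds one unless $r=1$.*

*(b) The inequality $\sigma^2_{k,x}\le\sigma^2_{k,y}$ holds for every DGP if and only if $k$ divides $s$ or $s$ divides $k$.*

**Proof:** (a) By (1), the ratio equals $s/V_y$. Apply Theorem 2, and note that $s/\Phi_s(r)=s^2G((1-r)/2)\ge1+(1-r)/8$ by Lemma 1.

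(b) If $s$ divides $k$, a $k$-period difference of $X$ is a convex combination of two such differences of $Y$. If $k$ divides $s$, the triangle inequality gives $\sigma_{k,x}\le(k/s)\sqrt{\operatorname{var}S}\le\sigma_{k,y}$.

Otherwise, take a pure cycle of period $k$, so that $\sigma_{k,y}=0$. If $\sigma_{k,x}=0$ as well, then $X$ has period $k$. Its centered second differences vanish off the benchmarks. Since $s$ does not divide $k$, periodicity makes them vanish everywhere. So $X$ is linear and periodic, hence constant, and $Y_s=Y_0$. This is impossible because $k$ does not divide $s$. **QED**

## 7. Implications for the Prewar-Postwar Debate

For a series built by linear interpolation alone, DL's volatility argument needs no parametric model. The size of the correction does need one. With decennial benchmarks and $r=0$, a random walk implies that true volatility is ten times the measured value. Without a model, the guaranteed factor is about 1.23.

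The persistence argument needs prior information. For every $r\in(-1,1)$, Theorem 2 and Proposition 1 supply DGPs with biases of both signs. One sufficient assumption is an upper bound on the true $s$-period ratio. The threshold is 3.4 for decennial benchmarks, 1.8 for five-year benchmarks, and 1 for biennial benchmarks. The first is more than three times the random walk value, so DL's conclusion is fairly robust for decennial data. The last is the random walk value itself.

## 8. Concluding Remarks

Linear interpolation never raises the volatility of a difference-stationary series. It can lower the variance ratio, by at most $C/k$. At horizon $s$, a wider window of benchmarks reduces the worst-case fall to order $s/m$, and no rule with that window does better.

Three limitations should be noted. The results concern population moments and Cochrane's measure of persistence. The constants in Theorem 4 are not optimized. Finally, Theorems 1–4 do not cover interpolation by related series (Friedman 1962), which is central to Romer's critique.

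## Appendix A. Derivations for Linear Interpolation

### A-I. Proof of Theorem 1 for $s\ge4$

The autocorrelations of $U$ are $\rho\alpha^{j-1}$ for $j\ge1$, where

$$\rho=\frac{(1+\alpha\theta)(\alpha+\theta)}{1+\theta^2+2\alpha\theta}=\frac{1+\alpha}2-\frac{(1-\alpha)(1-\theta)^2}{2(1+\theta^2+2\alpha\theta)}\le\frac{1+\alpha}2 .$$

Let $a=(1-\alpha^s)/(1-\alpha)$, so that $0<a<s$. Summing autocovariances and using (1),

$$V_y=1+\frac{2\rho(s-a)}{s(1-\alpha)},\qquad V_x=s-\frac Cs+\frac{C\rho a^2}{s^2V_y}.$$

If $\rho\le0$, then $V_y\le1<V_x$ by (1). For fixed $\alpha$, the difference $V_x-V_y$ is concave in $\rho\ge0$. It therefore suffices to show that it is positive at $\rho=(1+\alpha)/2$.

At that point, put $h=(1-\alpha)/(1+\alpha)>0$ and $b=(1-\alpha^s)/(2sh)$. Then

$$V_y=\frac{(1+h)(1-b)}h,\qquad V_x=s-\frac Cs+\frac{Chb^2}{1-b}.$$

Here $0<b<1$, and $V_x-V_y$ increases with $b$ for fixed $h$.

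To bound $b$ from below, average the Poisson kernel over the $s$th roots of unity:

$$\frac{1+\alpha^s}{1-\alpha^s}=\frac1s\sum_{j=0}^{s-1}\frac{1-\alpha^2}{|1-\alpha e^{2\pi ij/s}|^2}=\frac1s\sum_{j=0}^{s-1}\frac h{h^2\cos^2(\pi j/s)+\sin^2(\pi j/s)} .$$

The term $j=0$ of the last sum is $1/h$, and $\sum_{j=1}^{s-1}\csc^2(\pi j/s)=C$. Hence

$$\frac1b=sh+sh\,\frac{1+\alpha^s}{1-\alpha^s}\le1+sh+Ch^2=:\frac1{b_0}.$$

Replace $b$ by $b_0$, and use $C/(s+Ch)\ge C/s-C^2h/s^2$. This gives

$$\begin{aligned}\frac{V_x-V_y}{b_0}&\ge\Big(s-\frac Cs\Big)(1+sh+Ch^2)+\frac C{s+Ch}-(1+h)(s+Ch)\\&\ge\Big(s^2-s-2C-\frac{C^2}{s^2}\Big)h+C\Big(s-\frac Cs-1\Big)h^2 .\end{aligned}$$

Since $C<s^2/3$, the coefficient of $h^2$ is positive. The coefficient of $h$ exceeds $s^2-s-7C/3=(s-1)(2s-7)/9$, which is positive for $s\ge4$. **QED**

### A-II. Proof of Theorem 3

Normalize $\gamma_0=1$. Linear interpolation replaces each growth rate by its average over the gap that contains it. Applied to $e^{i\omega T}$, this operation gives $e^{i\omega T}$ times a sequence of period $P$, that is,

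$$\sum_{j=0}^{P-1}c_j(\omega)\,e^{i(\omega+2\pi j/P)T}.$$

On one period of the calendar, the operation is an orthogonal projection. Therefore

$$c_0(\omega)=\sum_j|c_j(\omega)|^2=:w(\omega)\in[0,1].$$

By the spectral representation of $U$ and Parseval's identity,

$$\sigma^2_{1,x}=\int w\,d\mu=:\bar w,\qquad \sigma^2_{k,x}=\int\sum_j|c_j|^2f_k\Big(\omega+\frac{2\pi j}P\Big)d\mu\ \ge\ \int w^2f_k\,d\mu. \tag{A1}$$

The quantity $1-w$ is the mean squared residual of the projection. Writing each within-gap sum of squares in terms of pairwise differences,

$$1-w(\omega)=\frac1P\sum_{j=1}^n\frac2{s_j}\sum_{l,l'=1}^{s_j}\sin^2\frac{(l-l')\omega}2\ \le\ C\sin^2\frac\omega2. \tag{A2}$$

The inequality uses $|\sin dx|\le|d|\,|\sin x|$ for integer $d$, and $\sum_{l,l'}(l-l')^2=s_j^2(s_j^2-1)/6$. The ratio of the two sides tends to one as $\omega\to0$. It follows from (A2) that $(1-w)f_k\le C$.

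**(a)** If $\bar w=1$, then $w=1$ almost everywhere with respect to $\mu$, and (A1) gives $V_x(k)\ge V_y(k)$. Otherwise, we use

$$\frac{w^2}{\bar w}+\frac{(1-w)^2}{1-\bar w}=1+\frac{(w-\bar w)^2}{\bar w(1-\bar w)}\ge1 .$$

Together with (A1), this yields

$$k\,[V_y(k)-V_x(k)]\le\int\Big(1-\frac{w^2}{\bar w}\Big)f_k\,d\mu\le\int\frac{(1-w)^2f_k}{1-\bar w}\,d\mu\le C\int\frac{1-w}{1-\bar w}\,d\mu=C .$$

**(b)** Take a pure cycle of small frequency $\omega>0$, so that $0<w<1$. Then $kV_y(k)=f_k(\omega)$. By (A1), $kV_x(k)$ is a weighted average of the numbers $f_k(\omega+2\pi j/P)$, with weight $w$ on $j=0$. As $\omega\to0$, the term $j=0$ tends to $k^2$. For $k\ge2$, the others have limits strictly below $k^2$. So $V_x(k)<V_y(k)$ for small $\omega$.

**(c)** Take the pure cycle with $\omega=\pi/k$, for which $f_k(\omega)=\csc^2(\omega/2)$. The terms with $j\ne0$ stay bounded as $k\to\infty$. Hence

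$$k\,[V_y(k)-V_x(k)]=\frac{1-w}{\sin^2(\omega/2)}+O(1-w)\longrightarrow C .$$

The matching upper bound is (a).

Finally, consider AR(2) growth with characteristic roots $\varrho e^{\pm i\omega}$. As $\varrho\uparrow1$, its autocorrelations tend to those of the pure cycle. For fixed $k$, both variance ratios are continuous functions of finitely many autocorrelations. So (b) and (c) also hold for AR(2) growth. **QED**

## Appendix B. Derivations for General Rules

Below, $K$ and the constants implicit in $O(\cdot)$ are absolute, and $K$ may change from line to line.

### B-I. Proof of Theorem 4(a)

**Step 1: The two DGPs.** Let $\eta_1,\dots,\eta_4$ be independent copies of $\eta(\tau)=\int e^{-|\tau-v|}\,d\mathcal B(v)$, where $\mathcal B$ is two-sided Brownian motion. The covariance function of $\eta$ is $(1+|\tau|)e^{-|\tau|}$. Its spectral density is $2/[\pi(1+x^2)^2]$, the density of a symmetric random variable $\Xi$ with variance one.

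Let $\delta\le1/2$ be a small absolute constant, to be fixed at the end. Put

$$\epsilon=\delta^{3/2},\qquad n=sm,\qquad\omega_*=\frac\pi s,\qquad\omega_j=\omega_*-\frac{j\delta}n\quad(j=1,2).$$

For a number $\kappa\in(0,\epsilon/n]$ chosen in Step 2, DGP $j$ is

$$Y_T=\eta_1(\kappa T)\cos\omega_jT+\eta_2(\kappa T)\sin\omega_jT+\epsilon\big[\eta_3(T/n)\cos\omega_*T+\eta_4(T/n)\sin\omega_*T\big].$$

This series is stationary and Gaussian. Its autocovariance at lag $T\ge0$ is

$$(1+\kappa T)e^{-\kappa T}\cos\omega_jT+\epsilon^2(1+T/n)e^{-T/n}\cos\omega_*T .$$

This satisfies a stable linear recursion of order 8, so $Y$ is ARMA of order at most $(8,7)$.

The autocovariance also equals $\int\cos(\omega T)\,dM(\omega)$, where $M$ is the law of $\omega_j+\kappa\Xi$ plus $\epsilon^2$ times the law of $\omega_*+\Xi/n$. Thus $M$ can replace the spectral measure of $Y$ when integrating even, $2\pi$-periodic functions. Moreover,

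$$\int(\omega-\omega_j)^2dM=\kappa^2+\frac{\epsilon^2(1+j^2\delta^2)}{n^2}\le\frac{3\epsilon^2}{n^2}. \tag{B1}$$

Put $W=f_s(\omega_j)$ and $x=j\delta/m\le1$. Concavity of the sine and the bound $(2s)^{-1}\cot(\pi/2s)\ge1/4$ give $\sin((\pi-x)/2s)\le(1-x/4)\sin(\pi/2s)$. Therefore $W/W_*\ge(1-x^2/4)(1+x/2)\ge1+x/8$, and

$$W-W_*\ge\frac{s^2\delta}{20m}. \tag{B2}$$

Next, $|2\sin(\omega/2)|\le\pi/s+|\omega-\omega_j|$ and $|f_s(\omega)-W|\le\min(s^2,s^3|\omega-\omega_j|)$. The product of the two left sides is thus at most $(\pi+1)s^2|\omega-\omega_j|$. By (B1),

$$\|(F-W)U\|\le\frac{8s\epsilon}m. \tag{B3}$$

Also $\|U\|^2=\int4\sin^2(\omega/2)\,dM$, so Minkowski's inequality and (B1) give $1/(2s)\le\|U\|\le4/s$. Consequently,

$$|sV_y-W|=\frac{|\langle(F-W)U,U\rangle|}{\|U\|^2}\le\frac{16s^2\epsilon}m. \tag{B4}$$

**Step 2: The window cannot separate the DGPs.** Under DGP $j$, let $A=\eta_1(0)$, $B=\eta_2(0)$ and $R=jB$. For $|t|\le m$ and $\tau=t/m$,

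$$(-1)^tY_{st}=A\cos(j\delta\tau)-\frac Rj\sin(j\delta\tau)+\epsilon\eta_3(\tau)+e_t,$$

where $e_t$ collects the terms in $\eta_1(\kappa st)-A$ and $\eta_2(\kappa st)-B$. Condition on the same value of $(A,R)$ under both DGPs, with $|A|\le1$ and $|R|\le2$. We claim that the two conditional laws of the window are within $1/2$ in total variation.

First omit $e_t$. The laws then differ only by the mean shift

$$h(\tau)=A(\cos\delta\tau-\cos2\delta\tau)-R\big(\sin\delta\tau-\tfrac12\sin2\delta\tau\big).$$

We have $h(0)=h'(0)=0$ and $|h''|\le K\delta^2$. Let $\chi$ be a fixed smooth function equal to one on $[-1,1]$ and supported in $[-2,2]$. Then

$$\chi h=e^{-|\cdot|}*\psi,\qquad \psi=\tfrac12\big[\chi h-(\chi h)''\big],\qquad \|\psi\|_{L^2}\le K\delta^2 .$$

So the shift is produced by adding the drift $\psi/\epsilon$ to the white noise that drives $\eta_3$. By the Cameron–Martin formula, the Kullback–Leibler divergence is at most $\|\psi\|_{L^2}^2/(2\epsilon^2)$. By Pinsker's inequality, the total variation distance is at most $K\delta^{1/2}$, which is below $1/4$ for small $\delta$.

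Now restore $e_t$. Conditionally, the vector $(e_t)$ is Gaussian and independent of $\eta_3$. Its mean and covariance tend to zero as $\kappa\to0$, uniformly over the stated values of $(A,R)$. The vector $(\eta_3(t/m))_{|t|\le m}$ has a nonsingular covariance matrix, since $\eta$ has a positive spectral density. We can therefore choose $\kappa$, depending only on $s$, $m$ and $\delta$, so that restoring $e_t$ moves each law by at most $1/8$. This proves the claim.

**Step 3: Every rule errs on one of the DGPs.** Fix an $m$-rule and a position $0<l<s$ with $\sin(\pi l/s)\ge1/2$. There are at least $s/3$ such positions. From the output of the rule, form

$$\hat B=\frac{X_l-Y_0\cos(\pi l/s)}{\sin(\pi l/s)} .$$

This is the same function of the window and $\xi_0$ under both DGPs.

Note that $|\omega_jl-\pi l/s|\le2\delta$, that $\epsilon\le\delta$, and that $\eta(\kappa l)-\eta(0)$ has standard deviation at most $\kappa l\le\delta$. So $Y_l-Y_0\cos(\pi l/s)-B\sin(\pi l/s)$ has standard deviation $O(\delta)$. Hence

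$$\operatorname{sd}_j(\hat B-B)\le2\operatorname{sd}_j(X_l-Y_l)+K\delta. \tag{B5}$$

Let $b_j=\mathbb E_j\hat B$. Take $I=[1,2]$ if $b_1\ge b_2$, and $I=[-2,-1]$ otherwise. For $R\in I$, the points $R+b_1$ and $R/2+b_2$ are at least $1/2$ apart, so $\hat B$ cannot lie at distance less than $1/4$ from both. By Step 2, for $(A,R)\in[-1,1]\times I$,

$$\sum_{j=1}^2\Pr{}_j\Big(\big|\hat B-R/j-b_j\big|\ge\tfrac14\ \Big|\ A,R\Big)\ge\frac12 .$$

This rectangle has area 2, and on it the density of $(A,R)$ exceeds $0.013$ under both DGPs. Since $B=R/j$, Chebyshev's inequality gives

$$\operatorname{var}_1(\hat B-B)+\operatorname{var}_2(\hat B-B)\ge\frac{0.013}{16}.$$

Combine this with (B5) for small $\delta$, and average over $l$. Under at least one DGP, the centered error $Z$ satisfies $\|Z\|\ge c_1$. Here $c_1>0$ is absolute and does not depend on $\delta$.

**Step 4: The error lowers persistence.** Work under that DGP. The pair $(X,Y)$ has second moments of period $s$, so (3) and (4) apply. By (3), $\|\Delta Z\|\ge2c_1/s$. Hence $\|U\|\le K\|\Delta Z\|$ and $\sigma^2_{1,x}\le K\|\Delta Z\|^2$. Substituting (B2) and (B3) into (4),

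$$\sigma^2_{s,x}-W\sigma^2_{1,x}\le\frac{s^2}m\Big(K\delta^{3/2}-\frac\delta{20}\Big)\|\Delta Z\|^2 .$$

For small $\delta$, the bracket is at most $-\delta/40$. Dividing by $\sigma^2_{1,x}$ gives $sV_x\le W-c_2\delta s^2/m$, where $c_2>0$ is absolute and does not depend on $\delta$. With (B4),

$$V_y-V_x\ge\big(c_2\delta-16\delta^{3/2}\big)\frac sm .$$

Fixing $\delta$ small enough completes the proof. **QED**

### B-II. Proof of Theorem 4(b)

**Step 1: A family of linear rules.** For vectors $z=(z_0,\dots,z_s)$ with $z_0=z_s=0$, define the norm

$$|z|_1^2=s\sum_{l=1}^s|z_l-z_{l-1}|^2 .$$

Then $\max_l|z_l|\le|z|_1$. If $z_l=\phi(l/s)$ for a smooth function $\phi$, then $|z|_1\le\sup|\phi'|$.

Let $p(\lambda)=\sum_{|d|<m}p_de^{id\lambda}$, where the $p_d$ are real vectors of this kind. Consider the $m$-rule

$$X_{st+l}=Y_{st}+\frac lsS_{t+1}+\sum_{|d|<m}p_{d,l}\,\big(S_{t+d}-S_{t+d+1}\big).$$

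Its response at position $l$ to the benchmarks $e^{i\lambda t}$ is $e^{i\lambda t}H_l$, where

$$H_l=1+\frac ls(e^{i\lambda}-1)+4u\,p_l(\lambda).$$

By the spectral representation of $S$, we have $\sigma^2_{s,x}=\operatorname{var}(S)\int N(p)\,d\nu$ and $\sigma^2_{1,x}=\operatorname{var}(S)\int D(p)\,d\nu$, with

$$N(p)=\frac1s\sum_{l=0}^{s-1}|H_l|^2,\qquad D(p)=\frac1{4us}\sum_{l=1}^s|H_l-H_{l-1}|^2=\frac{1+4u|p|_1^2}{s^2}.$$

The last expression defines $D$ at $u=0$.

Band-limited interpolation has $H_l=e^{i\lambda l/s}$. It corresponds to the vector $q(\lambda)$ obtained by evaluating

$$\frac{e^{ia\lambda}-1-a(e^{i\lambda}-1)}{4\sin^2(\lambda/2)}$$

at $a=l/s$. This function is smooth on $[0,1]\times[-\pi,\pi]$ and does not involve $s$. So $q$ is bounded and Lipschitz on $[-\pi,\pi]$ in the norm $|\cdot|_1$, with absolute constants. We have $q(-\lambda)=\overline{q(\lambda)}$, $N(q)=1$ and $D(q)=G(u)$. By Lemma 1, $|q|_1\ge1/4$.

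**Step 2: Choice of $p$.** Let $J$ be the Jackson kernel: the probability density on $[-\pi,\pi]$ proportional to $f_{\lceil m/2\rceil}^2$. It is an even trigonometric polynomial of degree below $m$, and $\int|x|J(x)\,dx\le K/m$ (DeVore and Lorentz 1993, ch. 7).

The function $|q(\lambda)|_1$ is even, so it is Lipschitz on the circle. For an absolute constant $K_0$, the periodic convolution $q*J$ therefore satisfies

$$|q*J|_1\le|q|_1+\frac{K_0}m\le\Big(1+\frac{4K_0}m\Big)|q|_1 .$$

Take $p=(q*J)/(1+4K_0/m)$, which has real coefficients. Then $|p|_1\le|q|_1$, so

$$s^{-2}\le D(p)\le G(u). \tag{B6}$$

With (2), this proves $\sigma^2_{1,x}\le\sigma^2_{1,y}$.

**Step 3: The approximation error.** Let $v_l=\sin(\pi l/s)$. Since $q(\pi)-q(-\pi)=\frac i2v$, the function $q(\lambda)-\frac{i\lambda}{4\pi}v$ is Lipschitz on the circle. Convolution with $J$ changes it by $O(1/m)$.

Convolution changes the periodic sawtooth function $\lambda$ by at most

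$$\int|x|J(x)\,dx+2\pi\int_{|x|\ge\pi-|\lambda|}J(x)\,dx .$$

By Markov's inequality, there is thus a scalar $\zeta=\zeta(\lambda)$ with

$$|p-q-\zeta v|_1\le\frac Km,\qquad|\zeta|\le K,\qquad|\zeta|\,(\pi-|\lambda|)\le\frac Km. \tag{B7}$$

Put $Q=N-W_*D$. Because $W_*\le s^2$, $Q$ is Lipschitz on bounded sets in the norm $|\cdot|_1$, uniformly in $s$ and $\lambda$. So $Q(p)=Q(q+\zeta v)+O(1/m)$.

Summation by parts, with $v_0=v_s=0$ and $\sum_lv_l^2=s/2$, gives the identity

$$Q(q+\zeta v)-Q(q)=8u\,(1-W_*G)\operatorname{Re}(\bar\zeta\beta)-8u(1-u)|\zeta|^2,$$

where $\beta=s^{-1}\sum_le^{i\lambda l/s}v_l$ satisfies $|\beta|\le1$. Lemma 1 and concavity of the sine give $\lambda^2/\pi^2\le W_*G\le1$. So both $1-W_*G$ and $1-u$ lie between $0$ and $K(\pi-|\lambda|)$. By (B7), the right side of the identity is $O(1/m)$. Therefore, for every $\lambda$,

$$Q(p)\ge1-W_*G(u)-\frac Km .$$

**Step 4: Conclusion.** Write $\bar G=\int G\,d\nu$, so that $1-W_*\bar G\ge0$. By (B6) and then (2),

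$$sV_x-W_*=\frac{\int Q(p)\,d\nu}{\int D(p)\,d\nu}\ge\frac{1-W_*\bar G}{\bar G}-\frac{Ks^2}m\ge sV_y-W_*-\frac{Ks^2}m .$$

Hence $V_x\ge V_y-Ks/m$. **QED**
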